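# The sharp limit π/2 for separable monotone reformulations of the horizontal linear complementarity problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** Projection methods solve the horizontal linear complementarity problem (HLCP) after it has been rewritten as a monotone equation. We determine how far this approach extends for pairs $(A,B)$ of full row rank. We consider all equations that add to the linear constraints a sum of locally Lipschitz, vector-valued functions of the individual complementary pairs, with any preconditioner and any auxiliary variables. If one such reformulation is monotone for every source term, then $A+B$ is nonsingular and the optimally diagonally scaled norm of $(A+B)^{-1}(B-A)$ is at most $\pi/2$. The constant is sharp: the preconditioned modulus equation reaches every positive value below $n\sin(\pi/2n)$ in odd dimension $n\ge3$. Unless P = NP, no polynomial-time test certifies the existence of a monotone reformulation with a loss factor smaller than $\pi/2$.

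**Keywords:** horizontal linear complementarity problem; modulus equation; monotone system; complementarity function; matrix cube
**Mathematics Subject Classification:** 47H05, 65H10, 90C33

## 1. Introduction

This paper concerns the horizontal linear complementarity problem (HLCP). Its data are $A,B\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, and it asks for vectors $x,y$ with

$$Ax-By=q,\qquad x\ge0,\qquad y\ge0,\qquad \langle x,y\rangle=0. \tag{1.1}$$

Throughout, $[A\ \ B]$ has rank $n$, and $\|\cdot\|$ is the Euclidean or spectral norm. A square matrix $J$, symmetric or not, is called positive semidefinite if $v^TJv\ge0$ for all $v$. The case $(A,B)=(M,I)$ is the linear complementarity problem (LCP).

The substitution $x=|z|+z$, $y=|z|-z$ turns (1.1) into the modulus equation [1]

$$G(z):=(A+B)z+(A-B)|z|-q=0. \tag{1.2}$$

Lin, Zhang and Xie [2] showed that $(B-A)^{-1}G$ is monotone when $B-A$ is nonsingular and $(B-A)^{-1}A$ is positive semidefinite. They then applied a spectral version of the Solodov–Svaiter projection method [3], and proposed weakening this assumption as further work. By a criterion of Wang and Xia [4, Proposition 2.1], the assumption is also necessary for this particular residual to be monotone. A wider monotone theory must therefore change the equation.

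Many changes are possible. One can use another preconditioner, or introduce scaling parameters, as in the study of fixed-point and normal maps by Zhao and Li [5]. One can also add variables, replace the modulus by the Fischer–Burmeister function, or take the gradient of a merit function. To compare these options, put

$$S=(A+B)^{-1}(B-A),\qquad \bar\mu(S)=\inf_\Lambda\|\Lambda S\Lambda^{-1}\|, \tag{1.3}$$

where $\Lambda$ ranges over positive diagonal matrices. This is the diagonal scaling bound of robust control [6]. The equation $Ax=By$ is equivalent to $x-y=S(x+y)$. Hence $\|\Lambda S\Lambda^{-1}\|\le1$ says that the HLCP is monotone in the usual sense after rescaling. The assumption of [2] implies $\|S\|\le1$, because $S=(I+2(B-A)^{-1}A)^{-1}$.

We show that all these changes together move the limit from $1$ to exactly $\pi/2$. Every separable reformulation (Definition 2.2) that is monotone for all $q$ forces $\bar\mu(S)\le\pi/2$. For the LCP, every nonzero eigenvalue of $M$ must then have argument at most $2\arctan(\pi/2)\approx115.04^\circ$ in absolute value. Both bounds are approached by (1.2) with an explicit preconditioner, so no other complementarity function has a better limit than the modulus. We also show that $\pi/2$ is the factor that any polynomial-time sufficient condition must lose, unless P = NP.

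The closest earlier work comes from robust control. Making all Jacobians of (1.2) positive definite with one constant matrix is the multiplier method of Fu and Barabanov [7], which is known to improve on diagonal scaling [8]. The matrix cube theorem of Ben-Tal and Nemirovski [9] loses a factor $\pi/2$ for symmetric perturbations of rank two, and it essentially gives our upper bound for the unscaled equation (1.2). We borrow its idea of testing against a Gaussian vector whose covariance solves a dual problem. For a general complementarity function, however, the Jacobians do not form a cube, and one knows only where the function vanishes. Our main new ingredient is a sharp Gaussian inequality that uses this boundary information alone.

The hardness result combines a theorem of Briët, Regev and Saket [10] with a reduction in the manner of Poljak and Rohn [11]. Interior-point methods go beyond monotone problems in a different way, with running times governed by the optimized handicap [12, 13]. We show by example that our limit has no counterpart for that parameter.

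Section 2 defines the reformulations, and Section 3 proves the Gaussian inequality. Section 4 contains the bound, its sharpness and the hardness result. Two examples of order three are given in Section 5, and Section 6 concludes.

## 2. The class of reformulations

We first specify the equations under study and record what monotonicity says about their Jacobians.

**Definition 2.1.** *A complementarity function is a locally Lipschitz map $\Phi:\mathbb R^2_+\to\mathbb R^N$ that vanishes on both half-axes and is not identically zero.*

**Definition 2.2.** *A separable reformulation of $(A,B)$ is a family of maps*

$$F_q(\xi)=E\xi-Cq+\sum_{i=1}^n\Phi_i(x_i,y_i),\qquad (x,y)=Z\xi+Hq,\qquad \xi\in\mathbb R^N. \tag{2.1}$$

*Here $N$ is arbitrary, the $\Phi_i:\mathbb R^2_+\to\mathbb R^N$ are complementarity functions independent of $q$, and $E,C,Z,H$ are constant matrices such that*

$$\{Z\xi+Hq:\ E\xi=Cq\}=\{(x,y):\ Ax-By=q\}\quad\text{for all }q. \tag{2.2}$$

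*The reformulation is monotone if every $F_q$ is monotone on the set of $\xi$ with $x,y\ge0$.*

We do not require every zero of $F_q$ to give a solution of (1.1). Omitting this requirement only enlarges the class covered by our upper bound.

**Remark 2.1.** The class is closed under multiplication by a nonsingular matrix, so it accounts for all preconditioners and all inner products. It includes the following equations.

(1) The residual $(B-A)^{-1}G(z)$ of [2]. It equals $\min(x,y)$ for $x=p+z$, $y=p-z$ and $p=(B-A)^{-1}((A+B)z-q)$.

(2) The system $Ax-By-q=0$, $\phi(x_i,y_i)=0$ in $2n$ unknowns. Here $\phi$ is any scalar complementarity function, such as $\min(a,b)$, $ab$ or $a+b-\sqrt{a^2+b^2}$.

(3) For the LCP, the system $\phi(x_i,(Mx-q)_i)=0$, and the gradient of the squared Fischer–Burmeister merit function.

The modulus equation also makes sense when $B-A$ is singular, so we include it separately.

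**Definition 2.3.** *The pair $(A,B)$ is monotonizable if at least one of the following holds:*

*(a) it has a monotone separable reformulation;*

*(b) for some nonsingular $P$ and positive diagonal $\Gamma,\Omega$, the map $z\mapsto P\big((A\Gamma+B\Omega)z+(A\Gamma-B\Omega)|z|\big)$ is monotone.*

Both properties are preserved when $(A,B)$ is replaced by $(QA\Gamma,QB\Omega)$, with $Q$ nonsingular and $\Gamma,\Omega$ positive diagonal. For (a), one changes the variable $q$ and rescales $x$, $y$ and the arguments of the $\Phi_i$.

**Remark 2.2.** If $PG$ is strongly monotone with constant $\delta>0$, then both (a) and (b) hold. Indeed, take $\xi=(z,p)$, $x=p+z$ and $y=p-z$. Then $\min(x,y)=p-|z|$ and $G(z)=Ax-By-q+(B-A)\min(x,y)$. The map $(PG(z),\,\delta(p-|z|))$ thus has the form (2.1). It is monotone because $\|\Delta z\|^2+\|\Delta p\|^2\ge\|\Delta z\|\|\Delta p\|$.

Let $Z_i$ be the $2\times N$ matrix formed by rows $i$ and $n+i$ of $Z$. Let $\mathcal D_i$ be the set of points of the open quadrant at which $\Phi_i$ is differentiable. It has full measure by Rademacher's theorem.

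**Lemma 2.1.** *If $(A,B)$ is monotonizable, there are matrices $E,Z$ and complementarity functions $\Phi_i$ such that*

$$J=E+\sum_{i=1}^n\Phi_i'(p_i)Z_i\ \text{ is positive semidefinite for all }p_1\in\mathcal D_1,\dots,p_n\in\mathcal D_n. \tag{2.3}$$

*The space $\mathcal K=Z(\ker E)$ contains a nonzero vector $(z,-z)$ if $A+B$ is singular. Otherwise,*

$$\mathcal K=\{(x,y):\ x-y=T(x+y)\},\qquad\text{where }T=S\text{ or }T=S^T. \tag{2.4}$$

*Proof.* In case (a), let $(x_i,y_i)=p_i$ and $q=Ax-By$. By (2.2), $(x,y)=Z\xi+Hq$ for some $\xi$. The map $F_q$ is monotone near $\xi$ and has Jacobian $J$ there, which gives (2.3). Taking $q=0$ in (2.2) gives $\mathcal K=\{Ax=By\}$. The remaining claims follow with $T=S$.

In case (b), let $R$ be any matrix whose $i$th column is $\gamma_iAe_i$ or $\omega_iBe_i$ for each $i$. Then $2PR$ is the Jacobian on an open orthant, so $P^{-1}R^T=P^{-1}(PR)^TP^{-T}$ is positive semidefinite. This is (2.3) for

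$$E=0,\qquad Z\xi=(B^T\xi,A^T\xi),\qquad \Phi_i(a,b)=\min(\omega_ia,\gamma_ib)\,P^{-1}e_i.$$

The map $Z$ is injective by the rank assumption, and $(x,y)=Z\xi$ satisfies $x+y=(A+B)^T\xi$ and $x-y=(B-A)^T\xi$. The remaining claims follow with $T=S^T$. □

We call $d\in\mathbb R^2$ a *crossing direction* if $d_1d_2<0$.

**Lemma 2.2.** *Let $\varphi:\mathbb R_+^2\to\mathbb R$ be locally Lipschitz and vanish on both half-axes. If its derivative in a crossing direction is almost everywhere nonnegative, or almost everywhere constant, then $\varphi\equiv0$.*

*Proof.* Lines in that direction meet the quadrant in segments with both ends on the axes. By Fubini's theorem, $\varphi$ is monotone on almost every such segment, and therefore zero on it. Continuity gives the result. □

For the rest of this section and in Section 3, assume (2.3). For $\eta\in\ker E$, define

$$m_i(\eta)=\inf_{p\in\mathcal D_i}\eta^T\Phi_i'(p)Z_i\eta .$$

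The points $p_i$ in (2.3) vary independently. Hence, for some constant $c$,

$$\sum_{i=1}^n m_i(\eta)\ge0,\qquad |m_i(\eta)|\le c\|\eta\|^2. \tag{2.5}$$

The upper bound on $m_i$ follows by fixing $p_i$, and the lower bound by fixing all the other $p_j$. Each $m_i$ is upper semicontinuous, and so measurable. Lemma 2.2, applied to $\langle\Phi_i,\eta\rangle$, gives

$$Z_i\eta\text{ crossing}\ \Longrightarrow\ m_i(\eta)\le0,\text{ with equality only if }\langle\Phi_i,\eta\rangle\equiv0. \tag{2.6}$$

**Lemma 2.3.** *Let $\eta\in\ker E$, and suppose that some $Z_i\eta$ is a crossing direction. Then:*

*(1) there is an index $j$ with $Z_j\eta\ne0$ and $\langle\Phi_j,\eta\rangle\not\equiv0$;*

*(2) some nonzero $Z_j\eta$ is not a crossing direction.*

*Proof.* Let $\mathcal I=\{j:Z_j\eta\neq0\}$, and suppose that (1) fails. Then $\eta^TJ\eta=0$ for every $J$ in (2.3), so $(J+J^T)\eta=0$. Written out, this is

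$$\sum_{j\in\mathcal I}\Phi_j'(p_j)Z_j\eta+E^T\eta+\sum_{j\notin\mathcal I}Z_j^T\Phi_j'(p_j)^T\eta=0.$$

Varying $p_i$ alone shows that $\Phi_i'(p_i)Z_i\eta$ is constant. Lemma 2.2, applied to each component, gives $\Phi_i\equiv0$. This contradicts Definition 2.1.

If (2) fails, then (2.5) and (2.6) force $m_j(\eta)=0$ and $\langle\Phi_j,\eta\rangle\equiv0$ for all $j\in\mathcal I$. This contradicts (1). □

## 3. A Gaussian inequality

The constant $\pi/2$ comes from the following statement about functions on a planar wedge.

**Lemma 3.1.** *Let $L>0$ satisfy $\tanh(L/2)<2/\pi$, and put*

$$\mathcal W=\{s\in\mathbb R^2:\ s_2\le e^Ls_1,\ s_1\le e^Ls_2\}.$$

*Let $f_1,f_2$ be locally Lipschitz on $\mathcal W$ and zero on its boundary. Let $\mathcal D$ be a set of full measure in $\mathcal W$ on which both are differentiable and $\partial_1f_1,\partial_2f_2$ are bounded below. For $a,b\ge0$, define*

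$$\nu(a,b)=\inf_{s\in\mathcal D}\big(a\,\partial_1f_1(s)+b\,\partial_2f_2(s)\big).$$

*If $\mathbb E\,\nu(g_1^2,g_2^2)\ge0$ for independent standard normal $g_1,g_2$, then $f_1\equiv f_2\equiv0$.*

*Proof.* The function $\nu$ is positively homogeneous. The function $\psi(t)=\nu(1+t,1-t)$ is finite, concave and upper semicontinuous on $[-1,1]$.

*Step 1: the boundary values.* The integral of $\partial_1f_1$ over each horizontal section of $\mathcal W$ is zero, and so is that of $\partial_2f_2$ over each vertical section. Thus, for $R>e^L$,

$$\int_{\mathcal W\cap\{1\le s_2\le R\}}\frac{\partial_1f_1}{s_2^2}\,ds+\int_{\mathcal W\cap\{1\le s_1\le R\}}\frac{\partial_2f_2}{s_1^2}\,ds=0.$$

Put $s=(re^{\theta/2},re^{-\theta/2})$ with $|\theta|\le L$. Then $s_2^{-2}ds=e^{\theta}r^{-1}dr\,d\theta$ and $s_1^{-2}ds=e^{-\theta}r^{-1}dr\,d\theta$.

Both regions contain the set $e^{L/2}\le r\le Re^{-L/2}$. The rest of each region has measure $2L^2$ with respect to $r^{-1}dr\,d\theta$. Since the derivatives are bounded below,

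$$(\log R-L)\int_{-L}^L\nu(e^\theta,e^{-\theta})\,d\theta$$

is bounded above as $R\to\infty$. The integral is therefore nonpositive.

Now $\nu(e^\theta,e^{-\theta})=\cosh\theta\;\psi(\tanh\theta)$. With $k=1/\sinh L$ and $t=k\sinh\theta$, we obtain

$$\int_{-1}^1\psi(\beta(t))\,dt\le0,\qquad \beta(t)=\frac{t}{\sqrt{t^2+k^2}}. \tag{3.1}$$

*Step 2: the Gaussian average.* In polar coordinates $(\varrho,\omega)$, we have $\nu(g_1^2,g_2^2)=\frac12\varrho^2\psi(\cos2\omega)$. The radius and the angle are independent, and $\cos2\omega$ has the law of $\sin(\pi t/2)$ for $t$ uniform on $[-1,1]$. The hypothesis thus reads

$$\int_{-1}^1\psi(\alpha(t))\,dt\ge0,\qquad \alpha(t)=\sin\frac{\pi t}2. \tag{3.2}$$

*Step 3: comparison.* We use the classical sign-change argument for convex order [14]. Let $\Delta(t)=\int_t^1(\alpha-\beta)$. This function is even, $\Delta(\pm1)=0$, and

$$\Delta(0)=\frac2\pi-\big(\sqrt{1+k^2}-k\big)=\frac2\pi-\tanh\frac L2>0.$$

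For $0<t<1$, the difference $\alpha(t)-\beta(t)$ has the sign of $\tan(\pi t/2)/t-1/k$, an expression that increases strictly to infinity. So on $[0,1]$ the function $\Delta$ first increases, possibly on an empty interval, and then decreases strictly. Hence $\Delta>0$ on $(-1,1)$.

Let $\chi(t)$ be the right derivative of $\psi$ at $\beta(t)$. It is nonincreasing, and it is bounded because $|\beta|\le\tanh L<1$. Concavity gives

$$\psi(\alpha)\le\psi(\beta)+\chi\cdot(\alpha-\beta). \tag{3.3}$$

Integrating (3.3), with an integration by parts in the last term, and using (3.1) and (3.2), we find

$$0\le\int_{-1}^1\psi(\alpha)\,dt\le\int_{-1}^1\psi(\beta)\,dt+\int_{-1}^1\Delta\,d\chi\le0.$$

Equality holds throughout. Since $\Delta>0$, the function $\chi$ is constant on $(-1,1)$. So $\psi$ agrees with an affine function $\ell$ of slope $\chi$ on the range of $\beta$. Equality in (3.3) then gives $\psi=\ell$ on all of $(-1,1)$.

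Equality in (3.2) gives $\ell(0)=0$. By upper semicontinuity,

$$2\inf_{\mathcal D}\partial_1f_1+2\inf_{\mathcal D}\partial_2f_2=\psi(1)+\psi(-1)\ge0.$$

Each infimum is nonpositive, because the integrals over sections vanish. Both are therefore zero. Hence $f_1$ is nondecreasing on almost every horizontal section, and $f_2$ on almost every vertical section. Their boundary values and continuity give $f_1\equiv f_2\equiv0$. □

We now transfer this to the functions $m_i$. Write $\sigma(\cdot)$ for standard deviation.

**Lemma 3.2.** *Let $\xi$ be a centered Gaussian vector whose support is a subspace $\mathcal L\subset\ker E$. Suppose that $(x_i,y_i)=Z_i\xi$ satisfies*

$$\sigma(x_i+y_i)<\frac2\pi\,\sigma(x_i-y_i). \tag{3.4}$$

*Then either $\mathbb E\,m_i(\xi)<0$, or all values of $\Phi_i$ are orthogonal to $\mathcal L$. In the latter case $m_i=0$ on $\mathcal L$.*

*Proof.* Assume $\mathbb E\,m_i(\xi)\ge0$. By (3.4), $\mathbb E\,x_iy_i<0$.

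If $(x_i,y_i)$ has singular covariance, then $Z_i\xi$ is almost surely a crossing direction. By (2.6), almost surely $m_i(\xi)=0$ and $\langle\Phi_i,\xi\rangle\equiv0$, as required.

Otherwise, write the correlation of $x_i$ and $y_i$ as $-1/\cosh L$ with $L>0$, and put $h=\sigma(x_i+y_i)/\sigma(x_i-y_i)$. Then

$$\frac{1-\tanh^2(L/2)}{1+\tanh^2(L/2)}=\frac{-\mathbb E\,x_iy_i}{\sigma(x_i)\sigma(y_i)}\ge\frac{-2\,\mathbb E\,x_iy_i}{\sigma(x_i)^2+\sigma(y_i)^2}=\frac{1-h^2}{1+h^2}.$$

Thus $\tanh(L/2)\le h<2/\pi$. Comparing covariances shows that, for suitable $a,b>0$,

$$Z_i\xi=Kg,\qquad K=\begin{pmatrix}ae^L&-a\\-b&be^L\end{pmatrix},$$

where $g=(g_1,g_2)$ is standard normal. The matrix $K$ maps $\mathcal W$ onto $\mathbb R^2_+$.

Decompose $\xi=g_1u_1+g_2u_2+\xi'$, where $u_j=\mathbb E[g_j\xi]\in\mathcal L$. The vector $\xi'$ is centered Gaussian and independent of $g$. Moreover, $Z_iu_j=Ke_j$ and $Z_i\xi'=0$. Put $f_j(s)=\langle\Phi_i(Ks),u_j\rangle$. For $p=Ks\in\mathcal D_i$,

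$$\xi^T\Phi_i'(p)Z_i\xi=\sum_{j,l=1}^2g_jg_l\,\partial_lf_j(s)+(\xi')^T\Phi_i'(p)Kg. \tag{3.5}$$

Also $\partial_jf_j(s)\ge m_i(u_j)>-\infty$, so the setting of Lemma 3.1 applies with $\mathcal D=K^{-1}\mathcal D_i$.

The four sign changes $(\pm g_2,\pm\xi')$ preserve the law of $\xi$. By (3.5), the average of $m_i$ over them is at most $g_1^2\partial_1f_1(s)+g_2^2\partial_2f_2(s)$ for every $s\in\mathcal D$. Taking the infimum over $s$ and then expectations gives

$$0\le\mathbb E\,m_i(\xi)\le\mathbb E\,\nu(g_1^2,g_2^2).$$

Lemma 3.1 yields $f_1\equiv f_2\equiv0$.

For every $p\in\mathcal D_i$, the random variable (3.5) now has mean zero. It dominates $m_i(\xi)$, whose mean is nonnegative, so the two agree almost surely. By continuity, the quadratic form $\eta^T\Phi_i'(p)Z_i\eta$ on $\mathcal L$ does not depend on $p$.

Lemma 2.2 then gives $\langle\Phi_i,\eta\rangle\equiv0$ for every $\eta\in\mathcal L$ such that $Z_i\eta$ is a crossing direction. These vectors form a nonempty open subset of $\mathcal L$, so they span it. □

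## 4. Threshold analysis

We first prove the upper bound, and then show that it is sharp both for existence and for efficient recognition.

**Theorem 4.1.** *If $[A\ \ B]$ has rank $n$ and $(A,B)$ is monotonizable, then $A+B$ is nonsingular and $\bar\mu(S)\le\pi/2$.*

*Proof.* Take $E,Z,\Phi_i,\mathcal K$ from Lemma 2.1, and suppose that the conclusion fails. We construct a nonzero centered Gaussian vector $(x,y)\in\mathcal K$ such that each pair $(x_i,y_i)$ either vanishes almost surely or satisfies (3.4).

If $A+B$ is singular, multiply a nonzero vector $(z,-z)\in\mathcal K$ by a standard normal scalar.

Otherwise, (2.4) holds and $\mu:=\bar\mu(T)=\bar\mu(S)>\pi/2$. We claim that some symmetric positive semidefinite $\Sigma$ of trace one satisfies

$$(T\Sigma T^T)_{ii}\ge\mu^2\Sigma_{ii}\qquad(i=1,\dots,n).$$

If not, the diagonals of the matrices $T\Sigma T^T-\mu^2\Sigma$ form a compact convex set disjoint from $\mathbb R^n_+$. Separation gives a nonnegative diagonal $\Lambda$ for which $\mu^2\Lambda-T^T\Lambda T$ is positive definite. Then $\Lambda$ is positive definite and $\|\Lambda^{1/2}T\Lambda^{-1/2}\|<\mu$, contradicting the definition of $\mu$. Given the claim, let $x+y$ be centered Gaussian with covariance $\Sigma$, and set $x-y=T(x+y)$.

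In either case, a linear right inverse of $Z|_{\ker E}$ lifts $(x,y)$ to a centered Gaussian vector $\xi\in\ker E$. Let $\mathcal L$ be its support, and call $i$ active if $Z_i\mathcal L\ne\{0\}$.

For inactive $i$, we have $m_i=0$ on $\mathcal L$. For active $i$, Lemma 3.2 gives $\mathbb E\,m_i(\xi)\le0$. By (2.5), all these expectations vanish. Hence $\Phi_i\perp\mathcal L$ for every active $i$.

Choose an active $i$. Since $\mathbb E\,x_iy_i<0$, there is an $\eta\in\mathcal L$ for which $Z_i\eta$ is a crossing direction. This contradicts Lemma 2.3(1). □

**Corollary 4.1.** *If $(M,I)$ is monotonizable and $\Gamma$ is positive diagonal, then every nonzero eigenvalue $\lambda$ of $M\Gamma$ satisfies $|\arg\lambda|\le2\arctan(\pi/2)$.*

*Proof.* Apply Theorem 4.1 to $(M\Gamma/|\lambda|,I)$, and put $\theta=\arg\lambda$. Nonsingularity excludes $\theta=\pi$. The matrix $S$ of this pair has the eigenvalue $(1-e^{\mathrm i\theta})/(1+e^{\mathrm i\theta})$, of modulus $|\tan(\theta/2)|$. The spectral radius of $S$ is at most $\bar\mu(S)$. □

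The next lemma provides the preconditioners for the converse direction.

**Lemma 4.1.** *Let $S=XY^T$ with $X,Y\in\mathbb R^{n\times d}$. Suppose that, for some $\theta<1$,*

$$\sum_{j=1}^n|(Xa)_j|\,|(Ya)_j|\le\theta\|a\|^2\qquad(a\in\mathbb R^d). \tag{4.1}$$

*If $\varepsilon>0$ and $\varepsilon\|Y\|^2\le2(1-\theta)$, then $z\mapsto(XX^T+\varepsilon I)^{-1}(z-S|z|)$ is strongly monotone.*

*Proof.* Let $W=XX^T+\varepsilon I$. Given $z,z'$, write $|z|-|z'|=D(z-z')$, where $D$ is diagonal with entries in $[-1,1]$. Put $u=W^{-1}(z-z')$ and $a=X^Tu$. The inner product of $z-z'$ with the increment of the map is

$$\begin{aligned}u^T(I-SD)Wu&=\|a\|^2+\varepsilon\|u\|^2-(Ya)^TD(Xa+\varepsilon u)\\&\ge(1-\theta)\|a\|^2+\varepsilon\|u\|^2-\varepsilon\|Y\|\|a\|\|u\|\ \ge\ \tfrac\varepsilon2\|u\|^2.\end{aligned}$$

Finally, $\|u\|\ge\|z-z'\|/\|W\|$. □

**Theorem 4.2.** *(1) If $A+B$ is nonsingular and $\bar\mu(S)<1$, then $PG$ is strongly monotone for some nonsingular $P$.*

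*(2) Let $n\ge3$ be odd and $0<\mu<n\sin\frac{\pi}{2n}$. Put*

$$S_{jl}=\frac{2\mu}n\sin\frac{(j-l)\pi}n,\qquad A=I-S,\qquad B=I+S.$$

*Then $\bar\mu(S)=\mu$, and $PG$ is strongly monotone for some symmetric positive definite $P$. Consequently, the constants in Theorem 4.1 and Corollary 4.1 cannot be lowered for either alternative of Definition 2.3.*

*Proof.* In both parts, $G(z)=(A+B)(z-S|z|)-q$, so it suffices to verify (4.1).

For (1), choose $\Lambda$ with $\theta=\|\Lambda S\Lambda^{-1}\|<1$, and take $X=\Lambda^{-1}$ and $Y=S^T\Lambda$. The Cauchy–Schwarz inequality gives (4.1).

For (2), let $t_j=j\pi/n$. Let the $j$th rows of $X$ and $Y$ be

$$\sqrt{2/n}\,(\cos t_j,\ \sin t_j)\qquad\text{and}\qquad\mu\sqrt{2/n}\,(-\sin t_j,\ \cos t_j).$$

Then $S=XY^T$, and $Y^TX$ is $\mu$ times a rotation through a right angle. So the skew-symmetric matrix $S$ has nonzero eigenvalues $\pm\mathrm i\mu$. Its norm and spectral radius both equal $\mu$, and hence $\bar\mu(S)=\mu$.

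For $a=(\cos t,\sin t)$, the sum in (4.1) is $\frac\mu n\sum_j|\sin(2t_j-2t)|$. Since $n$ is odd, $2j$ runs through all residues modulo $n$. For some $\delta\in[0,\pi/n)$, the sum therefore equals

$$\frac\mu n\sum_{j=0}^{n-1}\sin\Big(\delta+\frac{j\pi}n\Big)=\frac{\mu\cos(\delta-\frac{\pi}{2n})}{n\sin\frac{\pi}{2n}}\le\frac{\mu}{n\sin\frac{\pi}{2n}}<1.$$

Lemma 4.1 applies, and Remark 2.2 gives both (a) and (b).

As $n\to\infty$, $n\sin\frac\pi{2n}\to\pi/2$. Moreover, $(B^{-1}A,I)$ is monotonizable, and $B^{-1}A$ has eigenvalues of argument $\pm2\arctan\mu$. □

The test $\bar\mu(S)<1$ is a linear matrix inequality. By Theorem 4.2 it accepts only monotonizable pairs. By Theorem 4.1 it accepts $S$ whenever $(I-\gamma S,I+\gamma S)$ is monotonizable for some $\gamma>\pi/2$. No efficient test achieves a smaller factor.

**Theorem 4.3.** *Fix $1\le\gamma<\pi/2$. Unless P = NP, no polynomial-time test on rational square matrices $S$ has both of the following properties:*

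*(1) it accepts only if $(I-S,I+S)$ is monotonizable;*

*(2) it accepts whenever $z\mapsto P(z-\gamma S|z|)$ is strongly monotone for some $P$.*

*Proof.* For a nonzero rational symmetric positive semidefinite $m\times m$ matrix $Q$, let $\mathrm{OPT}=\max_{s\in\{\pm1\}^m}s^TQs$. It is NP-hard to approximate $\mathrm{OPT}$ within any fixed factor smaller than $\pi/2$. This is [10, Theorem 1.3], which is stated there for $\sqrt{\mathrm{OPT}}$.

Write $Q_{ij}=\langle c_i,c_j\rangle$. Let $X$ and $Y$ have $m^2$ rows, with row $(i,j)$ equal to $c_i^T$ and $c_j^T$, respectively. The matrix $S_Q=XY^T$ has entry $Q_{il}$ in position $((i,j),(k,l))$, so it can be written down in polynomial time. Let $t>0$ be rational.

Suppose first that $\gamma t\,\mathrm{OPT}<1$. We have

$$\sum_{i,j}|c_i^Ta|\,|c_j^Ta|=\Big(\sum_i|c_i^Ta|\Big)^2\le\mathrm{OPT}\,\|a\|^2.$$

Lemma 4.1 applies to $\gamma tS_Q$, so the test accepts $tS_Q$.

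Suppose next that $t\,\mathrm{OPT}>1$. Choose a maximizing $s$, and put $b=\sum_is_ic_i$ and $D=\operatorname{diag}(s_is_j)/(t\,\mathrm{OPT})$. Then $tY^TDX=bb^T/\|b\|^2$. Thus, for both $T=tS_Q$ and $T=tS_Q^T$, the equation $z=TDz$ has a nonzero solution.

The vector defined by $x-y=z$ and $x+y=Dz$ lies in the space (2.4). Each of its nonzero pairs is a crossing direction, since all entries of $D$ have modulus less than one. By Lemmas 2.1 and 2.3(2), the pair $(I-tS_Q,I+tS_Q)$ is not monotonizable. The test therefore rejects $tS_Q$.

Finally, $\operatorname{tr}Q\le\mathrm{OPT}\le m\operatorname{tr}Q$. Fix a rational $\rho>1$ with $\rho\gamma<\pi/2$. Run the test for the $O(\log(2m))$ values $t=\rho^k/(2m\operatorname{tr}Q)$, $k\ge0$, that do not exceed $1/\operatorname{tr}Q$. The largest accepted value satisfies $\mathrm{OPT}\le1/t\le\rho\gamma\,\mathrm{OPT}$, which implies P = NP. □

## 5. Examples

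Theorem 4.2 gives monotonizable pairs of order three with $\bar\mu(S)$ arbitrarily close to $3/2$. The first example shows that the upper bound already excludes uniquely solvable problems of that order.

**Example 5.1.** Consider the matrix of E.-Nagy and Végh [12, Proposition 1.6],

$$M=\begin{pmatrix}1&\tau&-1\\-1&1&\tau\\ \tau&-1&1\end{pmatrix},\qquad\tau\ge20.$$

Its principal minors are $1$, $1+\tau$ and $\tau^3+3\tau$. It is thus a P-matrix, and its LCP has exactly one solution for every $q$. The eigenvalue $\lambda=\frac{3-\tau}2+\mathrm i\frac{\sqrt3}2(\tau+1)$ satisfies

$$\cot(\arg\lambda)\le-\frac{17}{21\sqrt3}<-0.4673<\frac1\pi-\frac\pi4=\cot\Big(2\arctan\frac\pi2\Big).$$

By Corollary 4.1, the pair $(M,I)$ is not monotonizable.

The second example concerns the optimized handicap [12]. This is the infimum of those $\kappa\ge0$ for which some weights $\lambda_i>0$ satisfy

$$(1+4\kappa)\sum_{x_iy_i>0}\lambda_ix_iy_i+\sum_{x_iy_i<0}\lambda_ix_iy_i\ge0\qquad\text{whenever }Ax=By. \tag{5.1}$$

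**Example 5.2.** For $0<\varepsilon<1$ and $\rho=1/(1+\varepsilon^2)$, let

$$A=\begin{pmatrix}2&-1&-1+\varepsilon\\-\rho&1&\varepsilon\\-1&0&1+\varepsilon^2\end{pmatrix},\qquad B=\begin{pmatrix}2&1&-1\\ \rho&1&0\\-1&0&1\end{pmatrix}.$$

Then $G$ is strongly monotone, while the optimized handicap tends to infinity as $\varepsilon\to0$.

For the first claim, note that $G(z)-G(z')=2R(z-z')$, where $R$ is a convex combination of the eight matrices that take each column from $A$ or $B$. Their quadratic forms are

$$z_1^2+z_2^2+cz_1z_2+(z_3-z_1)^2+d\,\varepsilon z_3(z_1+z_2+\varepsilon z_3),\qquad |c|<2,\quad d\in\{0,1\}.$$

For $d=0$, the form is positive definite. For $d=1$, it is a convex combination of the cases $c=2$ and $c=-2$. These are the positive definite forms

$$(z_1+z_2+\tfrac\varepsilon2z_3)^2+(z_3-z_1)^2+\tfrac34\varepsilon^2z_3^2$$

and

$$(z_1-z_2-\tfrac\varepsilon2z_3)^2+(z_3-z_1-\varepsilon z_3)^2+(2\varepsilon-\tfrac14\varepsilon^2)z_3^2.$$

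For the second claim, impose $x_1-y_1=1$. The system $Ax=By$ becomes

$$x_2+y_2=1+(\varepsilon+\varepsilon^2)x_3,\qquad x_1+y_1=(1+\varepsilon^2)(x_2-y_2+\varepsilon x_3),\qquad y_3=(1+\varepsilon^2)x_3-1.$$

As $\varepsilon\to0$, the choice $x_2=0$, $x_3=\frac12$ gives $x_1y_1\sim\frac34\varepsilon^2$ and $x_3y_3\to-\frac14$. The choice $y_2=0$, $x_3=-1$ gives $x_1y_1\sim-\varepsilon$ and $x_3y_3\to2$.

Insert these two vectors in (5.1), move the negative terms to the right, and multiply. The weights cancel, leaving $(1+4\kappa)^2\ge(1+o(1))/(6\varepsilon)$. So monotonizability places no bound on the optimized handicap, even for $n=3$.

## 6. Conclusions

For pairs of full row rank, a monotone reformulation exists whenever $\bar\mu(S)<1$, and no separable one exists when $\bar\mu(S)>\pi/2$. The preconditioned modulus equation already approaches the upper limit. Other complementarity functions, scalings and auxiliary variables cannot raise it. Unless P = NP, no polynomial-time sufficient condition loses a smaller factor than $\pi/2$.

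The bound concerns reformulations that are monotone for every source term and whose nonlinear terms act on one complementary pair at a time. It does not cover equations tailored to a single $q$, or nested nonlinearities. The best constant in a fixed odd dimension $n\ge3$ lies between $n\sin\frac{\pi}{2n}$ and $\pi/2$, and we leave its exact value open.
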